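\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}

\begin{frontmatter}

\title{The Communication Cost of Prescribed Performance Consensus
with a Leader of Unknown Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many broadcasts are needed to keep the neighborhood
errors of a directed network inside prescribed envelopes when no bound on the
leader's speed is known. Protocols are deterministic, and links are
instantaneous and lossless. We first prove that fixed-threshold and periodic
broadcasting cannot meet this specification, whatever the follower
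controllers. We then give a transmitter-local protocol with three message
symbols that meets it without enlarging the envelopes. The protocol applies to
unknown strict-feedback followers with known control directions, on every
leader-rooted graph, for every bounded leader with bounded derivative, provided
the errors start inside their envelopes. For single-integrator followers we
also determine the tradeoff between communication and control effort. Suppose
that a leader of large speed $v$ must be followed with inputs of size at most
$\Phi(v)$, where $\Phi(v)/v\geq2$ is nondecreasing, and let $\Phi^*(v)$ be the
number of iterations of $\Phi$ needed to reach $v$. Then $\Phi^*(v)$ broadcasts
per node suffice, plus a term affine in the distance the leader travels.
Conversely, once this distance exceeds a fixed multiple of the tracking
tolerance, every protocol needs at least $(1/7-o(1))\Phi^*(v)$ broadcasts in the
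worst case, and at least $(1-o(1))\Phi^*(v)$ if $\Phi$ is superlinear. Linear,
polynomial and exponential effort thus cost of the order of $\log v$,
$\log\log v$ and $\log^*v$ broadcasts.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In leader-following consensus, agents track a trajectory that only some of them
hear about directly \citep{Ren2008}. Event-triggered schemes lower the traffic
that this requires \citep{Dimarogonas2012}. They are easiest to implement when
they are transmitter-local, so that a node decides to broadcast by looking only
at its own signal. The standard example is send-on-delta, in which a node
broadcasts whenever it has moved a fixed distance from its previous sample
\citep{Miskowicz2006,Seyboth2013}.

Prescribed performance control (PPC) \citep{Bechlioulis2008,Bechlioulis2014} and
funnel control \citep{Ilchmann2002} confine an error to an envelope chosen by
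the designer. Their defining property is that the envelope does not depend on
anything unknown. A faster reference or a larger disturbance costs more input,
but no accuracy. With continuously available neighbor information, this
property extends to networks of uncertain agents
\citep{Bechlioulis2017,Katsoukis2022,Lee2022}.

\citet{Gkesoulis2026} recently combined the two ideas on leader-rooted directed
graphs. Their followers are single integrators, every node including the leader
uses send-on-delta, and each receiver widens its envelope for a short time after
an unfavorable reception. They obtain complete non-Zeno solutions and explicit
error bounds. The guaranteed bound on the widening, however, depends on the
inter-event times and hence on the leader's speed, which the controller does not
know. This raises the two questions studied here. Can the defining property of
PPC survive when all information, including that about the leader, travels in
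isolated broadcasts? If it can, how many broadcasts does it take?

The closest other results work under different information patterns. Earlier
event-triggered PPC consensus schemes use relative or neighbor quantities in
their triggers, or a continuously available leader; see the comparison in
\citet{Gkesoulis2026}, and \citet{Zhang2026} for a recent edge-based design. For
a single plant, \citet{Lanza2024} obtain sampled-data funnel control from known
bounds on the dynamics. \citet{Schaa2026} need no such bounds, but their events
lie between controller and actuator, and their controller sees the tracking
error continuously. Data-rate theorems \citep{Nair2007,Khojasteh2020} count the
bits needed to stabilize a known plant. Online tracking \citep{Yi2012} counts
messages for a receiver whose estimate may jump. In our problem the receiver is
a physical agent that cannot jump, and this is the source of the cost.

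We make three contributions.

(i) We prove that any protocol with a speed-independent error bound must allow
arbitrarily many broadcasts during a motion of fixed length
(Theorem~\ref{thm:obstruction}). Send-on-delta with positive thresholds
therefore cannot prescribe performance for all leaders, and the speed dependence
in \citet{Gkesoulis2026} cannot be removed by a better analysis or a better
receiver.

(ii) We show that one more message symbol, used finitely often over the infinite
horizon, removes the obstruction (Theorem~\ref{thm:main}). The resulting
protocol is transmitter-local. It enforces the original envelopes on every
leader-rooted graph, for unknown strict-feedback followers of arbitrary orders
with known control directions.

(iii) For single integrators, we determine the number of broadcasts needed under
a given effort budget $\Phi$ (Theorem~\ref{thm:tradeoff}). As the speed $v$
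grows, the busiest node needs of the order of $\Phi^*(v)$ broadcasts on every
such graph. The protocol in (ii) is within a factor of seven of this bound, and
it is asymptotically optimal for superlinear budgets. The lower bound allows
messages of unlimited size, synchronized clocks, knowledge of the graph, and
signaling by silence.

Several ingredients are borrowed. The send-on-delta layer is that of
\citet{Seyboth2013} and \citet{Gkesoulis2026}, with samples coded by signs as in
\citet{Kofman2006}. The recursive feedback is of the approximation-free type
introduced by \citet{Bechlioulis2014}. Raising a scale shared by encoder and
decoder after an overload is the idea behind adaptive delta modulation
\citep{Jayant1970} and zooming quantizers \citep{Brockett2000,Liberzon2007}.
Here the scale is a speed rather than a quantization step, and all overloads
together must fit within a fixed error budget. To our knowledge, the lower
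bounds and the argument that stops overloads from escalating around the cycles
of the graph are new.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} proves
the obstruction and builds the protocol, which is analyzed in
Section~\ref{sec:analysis}. The tradeoff is derived in
Section~\ref{sec:tradeoff}. An example and conclusions follow in
Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}

Absolute values of vectors and inequalities between vectors are taken
componentwise, and $\sgn 0:=0$. We write $\Var_T(z)$ for the total variation of
$z$ on $[0,T]$, and $\Phi^k$ for the $k$th iterate of a function $\Phi$.

Node $0$ is the leader, the followers form the set
$\mathcal V:=\{1,\ldots,N\}$, and
$\overline{\mathcal V}:=\mathcal V\cup\{0\}$. For $i\in\mathcal V$ and
$q\in\overline{\mathcal V}$, the weight $a_{iq}\geq0$ is positive exactly when
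$i$ hears $q$, and $a_{ii}=0$. Sums over $q$ run over $\overline{\mathcal V}$.
Put $h_i:=\sum_qa_{iq}$, $H:=\diag(h_1,\ldots,h_N)$,
$b:=\col(a_{10},\ldots,a_{N0})$ and $W:=H-[a_{ij}]_{i,j\in\mathcal V}$. If every
follower can be reached from the leader, then $h_i>0$ and $W$ is a nonsingular
$M$-matrix \citep{Ren2008}. Such a matrix has an entrywise nonnegative inverse
\citep{Berman1994}. Since $W\one=b$, we then have
\begin{equation}
W^{-1}\geq0,\qquad W^{-1}b=\one .
\label{eq:W}
\end{equation}

\subsection{Leader-Following Consensus Problem}

Follower $i$ has order $m_i\geq1$, output $z_i:=x_{i,1}$ and dynamics
\begin{equation}
\dot x_{i,m}=f_{i,m}(t,\bar x_{i,m})+g_{i,m}(t,\bar x_{i,m})\,x_{i,m+1}
\label{eq:plant}
\end{equation}
for $m=1,\ldots,m_i$, where $\bar x_{i,m}:=\col(x_{i,1},\ldots,x_{i,m})$ and
$x_{i,m_i+1}:=u_i$ is the input. Each follower measures its own state. The
single integrator $\dot z_i=u_i$ is the case $m_i=1$, $f_{i,1}=0$, $g_{i,1}=1$.

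\begin{assum}\label{ass:graph}
Every follower can be reached from the leader along a directed path. Broadcasts
reach all out-neighbors without delay or loss.
\end{assum}

\begin{assum}\label{ass:leader}
The leader trajectory $z_0$ is $C^1$, with $\abs{z_0}\leq\bar z_0$ and
$\abs{\dot z_0}\leq v$ on $[0,\infty)$ for some unknown $\bar z_0,v>0$.
\end{assum}

\begin{assum}\label{ass:plant}
The unknown functions $f_{i,m}$ and $g_{i,m}$ are continuous, and locally
Lipschitz in the state, locally uniformly in $t$. For every compact set $X$,
both are bounded on $[0,\infty)\times X$, and $g_{i,m}$ has a positive lower
bound there.
\end{assum}

A trajectory that satisfies Assumption~\ref{ass:leader} for some $\bar z_0$ and
$v$ is called \emph{admissible}. Let $\rho_i$ be a bounded $C^1$ envelope with
bounded derivative and positive infimum. The neighborhood errors are
$e_i:=\sum_qa_{iq}(z_i-z_q)$, and we assume $\abs{e_i(0)}<\rho_i(0)$. The
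objective is to guarantee, for every admissible leader,
\begin{equation}
\abs{e_i(t)}<\rho_i(t),\qquad i\in\mathcal V,\quad t\geq0 .
\label{eq:PP}
\end{equation}
In vector form $e=W(z-\one z_0)$. By \eqref{eq:W}, the objective implies
$\abs{z-\one z_0}\leq W^{-1}\rho(t)$, and in particular
\begin{equation}
\abs{z_i(t)-z_0(t)}\leq E_i,\qquad E:=W^{-1}\bar\rho,
\label{eq:E}
\end{equation}
where $\bar\rho_i:=\sup_t\rho_i(t)$.

The lower bounds apply to the following class of schemes.

\begin{defn}\label{def:protocol}
Fix the graph, the follower dynamics and all initial states, including
$z_0(0)$. A \emph{protocol} assigns to each admissible leader a \emph{run}. A
run consists of continuous outputs $z_i$ and, for each node, a set of broadcast
instants that is finite in bounded intervals. If two leaders agree on $[0,t]$,
then their runs must satisfy the following conditions.
\begin{itemize}
\item[(P1)] The outputs and the broadcast instants agree on $[0,t]$.
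\item[(P2)] Suppose that a set of nodes not containing $i$ meets every path from
$0$ to $i$, and that none of its nodes broadcasts during $(t,t')$ in either run.
Then the two outputs $z_i$ agree on $[0,t']$.
\end{itemize}
\end{defn}

These conditions hold for any well-posed, deterministic, causal scheme in which
nodes learn about one another only through broadcasts. They do not restrict
message content, memory, clocks or prior knowledge. Broadcasts made at $t=0$ are
never counted.

\section{Control Design}
\label{sec:design}

We begin with the obstruction that the design has to overcome. It holds for
arbitrary follower dynamics and unlimited inputs.

\begin{thm}\label{thm:obstruction}
Let $i\in\mathcal V$, $R>0$, $T>0$ and $V>R+\abs{z_i(0)-z_0(0)}$. Let
$\mathcal Z$ be the set of nondecreasing admissible leaders with total variation
at most $V$. If a protocol guarantees $\abs{z_i-z_0}\leq R$ on $[0,T]$ for every
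leader in $\mathcal Z$, then the number of leader broadcasts in $(0,T]$ is
unbounded over $\mathcal Z$.
\end{thm}

\begin{pf}
Measure all outputs from $z_0(0)$. For each $n\geq0$ we construct a leader
$z_0^{(n)}\in\mathcal Z$ and a time $t_n<T$ such that, in its run, the leader
broadcasts at least $n$ times in $(0,t_n]$ and $z_i(t_n)<V-R$. For $n=0$, take
the constant leader and $t_0=0$.

Suppose that $z_0^{(n)}$ and $t_n$ are given. The error bound yields
$z_0^{(n)}(t_n)<V$. By continuity and local finiteness, there is
$t'\in(t_n,T)$ such that, in this run, $z_i<V-R$ on $[t_n,t']$ and the leader is
silent on $(t_n,t')$. Choose $z_0^{(n+1)}\in\mathcal Z$ equal to $z_0^{(n)}$ on
$[0,t_n]$ and equal to $V$ on $[t',\infty)$.

If the new leader were also silent on $(t_n,t')$, then (P2) would give
$z_i(t')<V-R$ in the new run, which violates the error bound. It therefore has a
first broadcast $t_{n+1}\in(t_n,t')$. By (P2), $z_i(t_{n+1})<V-R$, and by (P1)
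the earlier broadcasts still occur.
\end{pf}

\begin{cor}\label{cor:sod}
Suppose that, on some interval $[0,T]$, the leader can broadcast only after
moving at least $c>0$ from its value at the previous broadcast. Alternatively,
suppose that its inter-event times there have a positive lower bound independent
of $z_0$. Then no protocol achieves \eqref{eq:PP} for all admissible leaders.
\end{cor}

\begin{pf}
In both cases the number of broadcasts in $(0,T]$ is bounded over $\mathcal Z$.
Apply Theorem~\ref{thm:obstruction} with $R=E_i$.
\end{pf}

The corollary covers constant thresholds, positive continuous time-varying
thresholds and periodic sampling. For such triggers the failure is complete: a
follower that starts at the leader's position can be left behind by almost the
entire distance $V$.

A transmitter must thus be able to report that its receivers are falling behind,
even when it has hardly moved. We let it do so by running a copy of their
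reconstruction. All nodes share an increasing sequence of speeds
\begin{equation}
0<w_0<w_1<\cdots,\qquad w_\ell/\ell^2\to\infty ,
\label{eq:ladder}
\end{equation}
for example $w_\ell=2^\ell$. Node $q$ is given a threshold $c_q$ and a tolerance
$\gamma_q>c_q>0$. Define
\begin{equation}
\gamma_{q,\ell}:=\gamma_q-\frac{\gamma_q-c_q}{\ell+2},\qquad \ell\geq-1 .
\label{eq:gamma}
\end{equation}
This sequence increases from $\gamma_{q,-1}=c_q$ toward $\gamma_q$.

Node $q$ and each of its out-neighbors store a sample $\hat z_q$, a
reconstruction $r_q$ and an integer level $\ell_q$. After one initial broadcast
of $z_q(0)$, they set $\hat z_q=r_q=z_q(0)$ and $\ell_q=0$. The reconstruction
follows the sample at the speed of the current level,
\begin{equation}
\dot r_q=w_{\ell_q}\sgn(\hat z_q-r_q),
\label{eq:r}
\end{equation}
and stops when it reaches the sample. There are two kinds of broadcast.

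\emph{Update.} When $z_q-\hat z_q$ reaches $\pm c_q$, node $q$ sends the sign,
and $\hat z_q$ is replaced by $\hat z_q\pm c_q$.

\emph{Alarm.} When $\abs{z_q-r_q}$ reaches $\gamma_{q,\ell_q}$, node $q$ sends an
alarm, and $\ell_q$ is increased by one.

If both conditions occur together, both symbols are sent. The alphabet has three
symbols, and both triggers depend only on the past of $z_q$. By construction,
\begin{equation}
\abs{z_q-\hat z_q}\leq c_q,\qquad
\abs{z_q-r_q}\leq\gamma_{q,\ell_q}<\gamma_q .
\label{eq:coding}
\end{equation}

Let $\Delta_i:=\sum_qa_{iq}\gamma_q$. We choose the tolerances so that
\begin{equation}
\Delta_i<\inf_{t\geq0}\rho_i(t),\qquad
\abs{e_i(0)}+\Delta_i<\rho_i(0).
\label{eq:design}
\end{equation}
These conditions are local, and they hold for all small enough tolerances.

Follower $i$ forms $\hat e_i:=\sum_qa_{iq}(z_i-r_q)$. With
$\phi(\xi):=\xi/(1-\xi^2)$ and arbitrary gains $k_{i,m}>0$, it computes
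\begin{equation}
\begin{aligned}
\xi_{i,1}&:=\hat e_i/(\rho_i-\Delta_i),\\
\alpha_{i,m}&:=-k_{i,m}\phi(\xi_{i,m}),&&1\leq m\leq m_i,\\
\xi_{i,m}&:=(x_{i,m}-\alpha_{i,m-1})/\varrho_{i,m},&&2\leq m\leq m_i,
\end{aligned}
\label{eq:control}
\end{equation}
and applies $u_i:=\alpha_{i,m_i}$. The constants $\varrho_{i,m}>0$ are chosen
one after another at $t=0$ so that $\abs{\xi_{i,m}(0)}<1$. For $m=1$ this
inequality follows from \eqref{eq:design}. The signals $r_q$ are continuous, so
neither $\hat e_i$ nor $u_i$ jumps at a reception.

\section{Stability and Performance Analysis}
\label{sec:analysis}

The difficulty is to show that alarms stop. An alarm makes $r_q$ faster. This
makes the out-neighbors of $q$ faster and may cause them to raise alarms of
their own, which can travel around a cycle back to $q$. The proof shows that all
nodes obey one common cap on their levels.

Let $n_q(T)$ be the number of updates of node $q$ in $(0,T]$.

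\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:plant} and \eqref{eq:design} hold.
Then the closed loop \eqref{eq:plant}, \eqref{eq:r}, \eqref{eq:control} has a
unique solution on $[0,\infty)$. It is non-Zeno, all its signals are bounded,
and it satisfies \eqref{eq:PP}.

Moreover, there are constants $C_0,C_1>0$, $\Gamma_i\geq1$ and $P_i\geq0$,
independent of $v$, such that the following hold with
\begin{equation}
K:=\min\{\ell\geq0:\ w_\ell\geq v+C_0(\ell+2)^2\}.
\label{eq:K}
\end{equation}
\begin{itemize}
\item[(i)] Each node raises at most $K$ alarms on $[0,\infty)$.
\item[(ii)] $\abs{\dot z_i}\leq\Gamma_iw_K+C_1$, and the times between
consecutive updates of a node have a positive lower bound.
\item[(iii)] For every $T>0$, $c_0n_0(T)\leq\Var_T(z_0)$ and
\begin{equation}
\begin{aligned}
c_in_i(T)\leq{}&c_0n_0(T)\\
&+\bigl[W^{-1}(\abs{e(0)}+2THP)\bigr]_i ,
\end{aligned}
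\label{eq:count}
\end{equation}
where $P:=\col(P_1,\ldots,P_N)$.
\end{itemize}
For single integrators, $P_i=0$ and $\Gamma_i=1$, and $C_0,C_1$ depend on the
leader only through $z_0(0)$.
\end{thm}

\begin{pf}
\emph{Maximal solution and envelopes:} Between broadcasts, each $r_q$ is a known
piecewise linear function of time. The closed loop is then an ordinary
differential equation on the open set where all $\abs{\xi_{i,m}}<1$, continuous
in time and locally Lipschitz in the state. It has a unique maximal solution,
which cannot stay in a compact subset of that set up to a finite endpoint
\citep{Sontag1998}. A broadcast changes no $\xi_{i,m}$. Just after a broadcast
instant all triggering quantities are strictly below their thresholds, so the
next instant comes strictly later.

Concatenation gives a unique maximal solution on some $[0,t_{\max})$, with
finitely many broadcasts in each compact subinterval. We work on this interval
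until $t_{\max}=\infty$ has been shown. By \eqref{eq:coding},
\[
\abs{e_i}\leq\abs{\hat e_i}+\textstyle\sum_qa_{iq}\abs{z_q-r_q}
<(\rho_i-\Delta_i)+\Delta_i .
\]
Hence \eqref{eq:PP} and \eqref{eq:E} hold on $[0,t_{\max})$.

\emph{Reduction to first order:} By \eqref{eq:E}, $\abs{z_i}\leq\bar z_0+E_i$.
Write $\xi_i:=\xi_{i,1}$. Since $x_{i,2}=\alpha_{i,1}+\varrho_{i,2}\xi_{i,2}$,
\begin{equation}
\dot z_i=p_i(t)-g_i(t)\phi(\xi_i),
\label{eq:first}
\end{equation}
where $g_i:=k_{i,1}g_{i,1}$ and $p_i:=f_{i,1}+g_{i,1}\varrho_{i,2}\xi_{i,2}$.
The last term is absent if $m_i=1$. As $\abs{\xi_{i,2}}<1$,
Assumption~\ref{ass:plant} provides constants independent of $v$ with
\[
\abs{p_i}\leq P_i,\qquad 0<\underline g_i\leq g_i\leq\bar g_i .
\]
Set $y_i:=h_i^{-1}\sum_qa_{iq}r_q$ and $\varepsilon_i:=(\rho_i-\Delta_i)/h_i$,
so that
\begin{equation}
z_i=y_i+\varepsilon_i\xi_i .
\label{eq:split}
\end{equation}
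Let $\bar\varepsilon_i:=\sup\varepsilon_i$ and
$\nu_i:=\sup\abs{\dot\varepsilon_i}$, and define
\begin{equation}
C_0:=\max_{i\in\mathcal V}\left\{P_i+
\frac{\bar\varepsilon_i\bar g_i+2\nu_iE_i}{\gamma_i-c_i}\right\}.
\label{eq:C0}
\end{equation}
The number $K$ in \eqref{eq:K} is finite by \eqref{eq:ladder}.

\emph{A common cap on the levels:} Suppose that (i) fails. Let $t_2$ be the
first time at which some node $q$ raises an alarm while at level $K$. Before
$t_2$, all levels are at most $K$. Hence every reconstruction, and every convex
combination $y_i$ of reconstructions, is $w_K$-Lipschitz on $[0,t_2]$.

We treat the case $z_q-r_q=\gamma_{q,K}$ at $t_2$; the opposite sign is
symmetric. Let $t_1<t_2$ be the last time with $z_q-r_q=\gamma_{q,K-1}$. On
$(t_1,t_2)$ we have $z_q-r_q>\gamma_{q,K-1}\geq c_q$. By \eqref{eq:coding}, this
forces $\ell_q=K$ and $\hat z_q>r_q$, so $\dot r_q=w_K$. Therefore
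\begin{equation}
z_q(t_2)-z_q(t_1)=w_K(t_2-t_1)+\mu,
\label{eq:excess}
\end{equation}
where
\begin{equation}
\mu:=\gamma_{q,K}-\gamma_{q,K-1}>\frac{\gamma_q-c_q}{(K+2)^2}.
\label{eq:mu}
\end{equation}
This is impossible for the leader, because $v<w_K$. So $q$ is a follower, which
we call $i$.

The interval $[t_1,t_2]$ must be short. Indeed, by \eqref{eq:E} the left side of
\eqref{eq:excess} is at most $v(t_2-t_1)+2E_i$, whence
\begin{equation}
t_2-t_1\leq\frac{2E_i}{w_K-v}.
\label{eq:short}
\end{equation}

Next, the follower can exceed the speed $w_K$ only in a thin layer at the edge
of its envelope. Put $\eta:=\bar g_i/(w_K-P_i)>0$. On $(-1,1)$ we have
$-\phi(\xi)\leq1/(1+\xi)$, so \eqref{eq:first} gives
\begin{equation}
\xi_i>-1+\eta\quad\Longrightarrow\quad
\dot z_i\leq P_i+\bar g_i/\eta=w_K .
\label{eq:layer}
\end{equation}
By \eqref{eq:excess} and \eqref{eq:layer}, the compact set
$\{t\in[t_1,t_2]:\xi_i(t)\leq-1+\eta\}$ is not empty. Let $s_1$ and $s_2$ be its
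first and last points. From \eqref{eq:split}, $\xi_i(s_1)>-1$ and
$\xi_i(s_2)\leq-1+\eta$, we obtain
\begin{align*}
&z_i(s_2)-z_i(s_1)\\
&\quad\leq w_K(s_2-s_1)+\varepsilon_i(s_2)(\eta-1)+\varepsilon_i(s_1)\\
&\quad\leq w_K(s_2-s_1)+\bar\varepsilon_i\eta+\nu_i(t_2-t_1).
\end{align*}
On $[t_1,s_1)$ and $(s_2,t_2]$, \eqref{eq:layer} gives $\dot z_i\leq w_K$. Adding
the three contributions and using \eqref{eq:excess} and \eqref{eq:short} yields
\[
\mu\leq\frac{\bar\varepsilon_i\bar g_i}{w_K-P_i}+\frac{2\nu_iE_i}{w_K-v}.
\]
By \eqref{eq:K}, both denominators are at least $(C_0-P_i)(K+2)^2$. Then
\eqref{eq:C0} gives $\mu\leq(\gamma_i-c_i)/(K+2)^2$, which contradicts
\eqref{eq:mu}. This proves (i). In particular, $\abs{\dot y_i}\leq w_K$ almost
everywhere on $[0,t_{\max})$.

\emph{Boundedness:} We use the following observation. Let $\xi$ be locally
absolutely continuous with values in $(-1,1)$. Suppose that
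$\varepsilon\dot\xi=p-g\phi(\xi)$ almost everywhere, with $\varepsilon>0$,
$\abs p\leq\bar p$ and $g\geq\underline g>0$. Then $\abs\xi$ decreases whenever
$\abs{\phi(\xi)}>\bar p/\underline g$, and so
\begin{equation}
\abs{\phi(\xi(t))}\leq\max\{\abs{\phi(\xi(0))},\ \bar p/\underline g\}.
\label{eq:barrier}
\end{equation}
By \eqref{eq:first} and \eqref{eq:split},
\[
\varepsilon_i\dot\xi_i=(p_i-\dot y_i-\dot\varepsilon_i\xi_i)-g_i\phi(\xi_i).
\]
Thus \eqref{eq:barrier} applies with $\bar p=P_i+w_K+\nu_i$. Substitution in
\eqref{eq:first} gives the speed bound in (ii), with
$\Gamma_i:=\bar g_i/\underline g_i$ and any $C_1>0$ satisfying
\[
C_1\geq\max_i\{P_i+\bar g_i\abs{\phi(\xi_i(0))}+\Gamma_i(P_i+\nu_i)\}.
\]
It also follows that $\dot\xi_i$ and $\dot\alpha_{i,1}$ are essentially bounded,
since $\inf\varepsilon_i>0$.

Now let $2\leq m\leq m_i$. Assume that $\bar x_{i,m-1}$, $\alpha_{i,m-1}$ and
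$\dot\alpha_{i,m-1}$ are bounded. Then
$x_{i,m}=\alpha_{i,m-1}+\varrho_{i,m}\xi_{i,m}$ is bounded, and
\begin{align*}
\varrho_{i,m}\dot\xi_{i,m}={}&f_{i,m}+g_{i,m}\varrho_{i,m+1}\xi_{i,m+1}
-\dot\alpha_{i,m-1}\\
&-k_{i,m}g_{i,m}\phi(\xi_{i,m}),
\end{align*}
where the term with $\xi_{i,m+1}$ is absent if $m=m_i$. By
Assumption~\ref{ass:plant} and \eqref{eq:barrier}, $\xi_{i,m}$ stays in a
compact subset of $(-1,1)$. Hence $\alpha_{i,m}$, $\dot\xi_{i,m}$ and
$\dot\alpha_{i,m}$ are bounded. By induction, all states and inputs are bounded.
So are $\hat z_q$ and $r_q$, by \eqref{eq:coding}.

\emph{Exclusion of Zeno behavior and completeness:} Between consecutive updates,
$z_q$ changes by $c_q$. These updates are therefore at least
$c_q/\sup\abs{\dot z_q}$ apart, which completes (ii). Together with (i), this
shows that a finite $t_{\max}$ would be preceded by only finitely many
broadcasts. After the last one, the solution would remain in a compact subset of
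its domain and could be continued. Thus $t_{\max}=\infty$.

\emph{Number of updates:} Clearly $c_qn_q(T)\leq\Var_T(z_q)$. The quantity
$\abs{\hat z_q-r_q}$ starts at zero, decreases at the rate $\abs{\dot r_q}$
between updates, and grows by at most $c_q$ at an update. Hence
\begin{equation}
\Var_T(r_q)\leq c_qn_q(T).
\label{eq:varr}
\end{equation}
We claim that, almost everywhere,
\begin{equation}
\tfrac{d}{dt}\abs{z_i-y_i}\leq2P_i-\abs{\dot z_i}+\abs{\dot y_i}.
\label{eq:dissip}
\end{equation}
Where $\xi_i\neq0$, it has the sign of $z_i-y_i$, and \eqref{eq:first} gives
\[
\sgn(\xi_i)\dot z_i\leq P_i-g_i\abs{\phi(\xi_i)}\leq2P_i-\abs{\dot z_i}.
\]
On the set where $\xi_i=0$, the left side of \eqref{eq:dissip} vanishes almost
everywhere, and $\abs{\dot z_i}\leq P_i$. This proves the claim.

Integrate \eqref{eq:dissip} over $[0,T]$, multiply by $h_i$, and use
\eqref{eq:varr} and $h_i\abs{z_i(0)-y_i(0)}=\abs{e_i(0)}$. The result is
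\[
h_ic_in_i(T)\leq\abs{e_i(0)}+2Th_iP_i+\textstyle\sum_qa_{iq}c_qn_q(T).
\]
For the vector $X$ with entries $c_in_i(T)$, this reads
$WX\leq b\,c_0n_0(T)+\abs{e(0)}+2THP$. Now \eqref{eq:W} gives \eqref{eq:count}.

For single integrators, $p_i=0$ and $g_i=k_{i,1}$, which gives the last
assertion.
\end{pf}

\begin{rem}
The constants $C_0$ and $K$ occur only in the analysis. No node needs $v$,
$\bar z_0$, $N$, a spectral quantity, or a bound on the nonlinearities. With
$w_\ell=2^\ell$, each node raises at most $\log_2v+O(1)$ alarms in its lifetime.
After the last alarm, the traffic consists of send-on-delta updates only.
\end{rem}

\begin{rem}
For single integrators with equal thresholds, \eqref{eq:count} says that no
follower sends more updates than the leader, apart from a fixed number caused by
the initial disagreement. Cycles do not amplify the traffic. A leader of finite
total variation causes only finitely many broadcasts in the whole network.
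\end{rem}

\begin{rem}
Delay-free links are essential for the specification itself. If the leader's
broadcasts were delayed by a fixed positive time, a fast enough leader could
travel more than $2E_i$ before any follower could learn that it had moved.
\end{rem}

\section{Communication--Effort Tradeoff}
\label{sec:tradeoff}

In this section the followers are single integrators. By
Theorem~\ref{thm:main}, a rapidly growing sequence $(w_\ell)$ gives few alarms
but permits large inputs. We now show that every protocol faces the same
exchange.

An \emph{effort budget} is a function $\Phi:[1,\infty)\to[2,\infty)$ such that
$\Phi(v)/v$ is nondecreasing. Thus $\Phi(v)\geq2v$, and
\begin{equation}
\Phi(av)\geq a\Phi(v),\qquad a,v\geq1 .
\label{eq:super}
\end{equation}
Define $\lambda:=\lim_{v\to\infty}\Phi(v)/v\in[2,\infty]$ and
\[
\Phi^*(v):=\min\{k\geq0:\ \Phi^k(1)\geq v\}.
\]
We call $\Phi$ \emph{superlinear} if $\lambda=\infty$.

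A protocol is \emph{$\Phi$-feasible} if it achieves \eqref{eq:PP} for every
admissible leader and there is $v_*\geq1$ with the following property. For every
$v\geq v_*$, each admissible leader with $\abs{\dot z_0}\leq v$ produces inputs
with $\abs{u_i}\leq\Phi(v)$ for all $i$. A protocol is \emph{quiescent} if the
leader never broadcasts in an open interval on which $z_0$ is constant.

For a set $\mathcal C$ of nodes, let $M_{\mathcal C}(V,v)$ be the supremum of
the number of broadcasts made by $\mathcal C$ on $(0,\infty)$. The supremum is
over admissible leaders with total variation at most $V$ and
$\abs{\dot z_0}\leq v$. We write $M_q$ for $M_{\{q\}}$. We call $\mathcal C$ a
\emph{$d$-cut} for follower $i$, where $d\geq1$, if $i\notin\mathcal C$ and
every path from $0$ to $i$ contains at least $d$ distinct nodes of $\mathcal C$.
The set $\{0\}$ is a $1$-cut for every follower. The set of all nodes other than
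$i$ is a $d$-cut with $d$ equal to the distance from $0$ to $i$.

\begin{thm}\label{thm:tradeoff}
Consider single integrators under Assumption~\ref{ass:graph}. Let $\Phi$ be an
effort budget and let $i\in\mathcal V$.

(i) There is a sequence $(w_\ell)$, depending only on $\Phi$, for which the
protocol of Section~\ref{sec:design} with \eqref{eq:design} is $\Phi$-feasible
and quiescent. For all sufficiently large $v$ and all $V\geq0$, it satisfies
\begin{equation}
\begin{aligned}
M_0(V,v)&\leq\Phi^*(v)+V/c_0,\\
M_i(V,v)&\leq\Phi^*(v)+\bigl(V+[W^{-1}\abs{e(0)}]_i\bigr)/c_i .
\end{aligned}
\label{eq:upper}
\end{equation}

(ii) Every $\Phi$-feasible protocol satisfies
$M_0(V,v)\geq\lfloor V/(3E_i)\rfloor$ for $v\geq1$. If $\mathcal C$ is a $d$-cut
for $i$ and $V\geq5E_i$, it also satisfies
\begin{equation}
\liminf_{v\to\infty}\frac{M_{\mathcal C}(V,v)}{\Phi^*(v)}\geq
\begin{cases}
1/7,&\text{for every }\Phi,\\
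d,&\text{for superlinear }\Phi .
\end{cases}
\label{eq:lower}
\end{equation}

(iii) Every quiescent $\Phi$-feasible protocol satisfies, for $V>4E_i$,
\begin{equation}
\liminf_{v\to\infty}\frac{M_0(V,v)}{\Phi^*(v)}\geq
\Bigl(1+\log_2\frac{V}{V-4E_i}\Bigr)^{-1}.
\label{eq:quiet}
\end{equation}
\end{thm}

The lower bounds rest on the next lemma. Its proof must allow for protocols that
broadcast when the leader is slow, so that silence signals that it is fast.

\begin{lem}\label{lem:adversary}
Consider a $\Phi$-feasible protocol, a follower $i$ and an integer $n\geq1$.

(a) Let $\mathcal C$ be a $d$-cut for $i$, and let $\kappa\geq5$. There is an
admissible leader that makes $\mathcal C$ broadcast at least $n$ times, has
total variation at most $5E_i$, and has speed at most $(\kappa\Phi)^J(v_*)$ for
some integer
\[
J<\frac nd+\frac{3n}{\kappa-2}+1 .
\]

(b) Let the protocol be quiescent, and let $\kappa>1$. There is an admissible
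leader that broadcasts at least $n$ times, has total variation at most
$4E_i\kappa/(\kappa-1)$, and has speed at most $(\kappa\Phi)^n(v_*)$.
\end{lem}

\begin{pf}
Put $\delta:=E_i/n$. We build the leader in rounds. At the start of a round it
is defined and $C^1$ on some $[0,t]$, with $0\leq\dot z_0\leq\sigma$. Initially
$t=0$, $\dot z_0(0)=0$ and $\sigma=v_*$. By (P1), later rounds do not affect
what has happened up to time $t$.

Let $\tau:=\delta/\Phi(\sigma)$. A \emph{slow extension} is a $C^1$ continuation
with $0\leq\dot z_0\leq\sigma$ that is constant from $t+\tau$ on. It advances by
at most $\delta$. In its run, $z_i$ is $\Phi(\sigma)$-Lipschitz, so $z_i$ moves
by at most $\delta$ during $[t,t+\tau]$. In each round we fix one slow
extension.

\emph{Part (a):} Fix also a \emph{fast extension}. This is a $C^1$ continuation
with $0\leq\dot z_0\leq\kappa\Phi(\sigma)$ that advances by exactly
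$(\kappa-1)\delta$ during $[t,t+\tau]$ and is constant afterwards. It exists
because $\kappa\Phi(\sigma)\tau=\kappa\delta$. Each round has one of three
types.
\begin{itemize}
\item[I.] In the slow run, $\mathcal C$ broadcasts during $(t,t+\tau]$. Keep the
slow extension up to $t+\tau$, and leave $\sigma$ unchanged.
\item[II.] Type I does not apply, and in the fast run $\mathcal C$ broadcasts at
least $d$ times during $(t,t+\tau]$. Keep the fast extension up to the first
time $t'$ at which $d$ such broadcasts have been made.
\item[III.] Neither type applies. Keep the fast extension up to $t':=t+\tau$.
\end{itemize}
After a round of type II or III, replace $\sigma$ by $\kappa\Phi(\sigma)$. Stop
when $\mathcal C$ has broadcast at least $n$ times.

In a round of type II or III, fewer than $d$ nodes of $\mathcal C$ broadcast
during $(t,t')$ in the fast run, and none does in the slow run. The other nodes
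of $\mathcal C$ meet every path from $0$ to $i$. By (P2), $z_i$ is the same in
both runs up to $t'$. So in a round of any type, $z_i$ moves by at most
$\delta$.

Consider the lag $z_0-z_i$, which stays in $[-E_i,E_i]$ by \eqref{eq:E}. There
are at most $n$ rounds of types I and II together, and each lowers the lag by at
most $\delta$. Each round of type III raises it by at least $(\kappa-2)\delta$.
The number $S$ of type III rounds therefore satisfies
$(\kappa-2)\delta S-n\delta\leq2E_i$, that is,
\[
S\leq\frac{3n}{\kappa-2}\leq n .
\]
In particular, the construction stops. There are at most $\lceil n/d\rceil$
rounds of type II, so the number $J$ of increases of $\sigma$ obeys the stated
bound. The follower has advanced by at most $(n+S)\delta\leq2E_i$, and hence the
leader by at most $4E_i$. A final slow extension adds at most $E_i$.

\emph{Part (b):} Take $\mathcal C=\{0\}$, and treat rounds of type I as before.
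In any other round, quiescence makes the leader silent on all of $(t,\infty)$ in
the slow run. Put
\[
t'':=t+\tau+\frac{4E_i}{(\kappa-1)\Phi(\sigma)}.
\]
Use a $C^1$ extension with $0\leq\dot z_0\leq\kappa\Phi(\sigma)$ that has
$\dot z_0=\kappa\Phi(\sigma)$ on $[t+\tau,t'']$ and then comes to rest.

If this leader were silent on $(t,t'')$, then by (P2) the lag would grow by at
least $4E_i-\delta>2E_i$, which is impossible. Keep the extension up to its
first broadcast $t'$, and replace $\sigma$ by $\kappa\Phi(\sigma)$. Let $a$ be
the leader's advance in this round, so that
$a\geq\kappa\Phi(\sigma)(t'-t-\tau)$. By (P2), the follower advances by at most
\[
\Phi(\sigma)(t'-t)\leq a/\kappa+\delta .
\]
The bound $a/\kappa+\delta$ also holds in a round of type I.

Every round produces a broadcast, so $n$ rounds suffice. The leader's total
advance $Z$ satisfies $Z\leq2E_i+Z/\kappa+n\delta$. Hence
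$Z\leq3E_i\kappa/(\kappa-1)$, and a final slow extension adds at most $E_i$.
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:tradeoff}.}
\emph{Achievability:} Set $\sigma_0:=w_0:=2$ and
\begin{align*}
\sigma_{\ell+1}&:=\bigl(1-(\ell+2)^{-2}\bigr)\Phi(\sigma_\ell),\\
w_{\ell+1}&:=\tfrac12\bigl(\sigma_{\ell+1}+\Phi(\sigma_\ell)\bigr).
\end{align*}
The first factor equals $(\ell+1)(\ell+3)/(\ell+2)^2$. Induction with
\eqref{eq:super} therefore gives
\[
\sigma_\ell\geq\frac{\ell+2}{\ell+1}\,\Phi^\ell(1)\geq2^\ell .
\]
We also have
$\sigma_\ell\leq w_\ell\leq\frac43\sigma_\ell<\sigma_{\ell+1}$, so
\eqref{eq:ladder} holds. For $\ell\geq1$,
\begin{equation}
w_\ell-\sigma_\ell=\Phi(\sigma_{\ell-1})-w_\ell\geq
\frac{2^{\ell-1}}{(\ell+1)^2}.
\label{eq:gap}
\end{equation}

Given a large $v$, choose $\ell$ with $\sigma_{\ell-1}<v\leq\sigma_\ell$. Then
$\Phi^{\ell-1}(1)<v$, so $\ell\leq\Phi^*(v)$. For large $v$, the right side of
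\eqref{eq:gap} exceeds both $C_0(\ell+2)^2$ and $C_1$. Consequently
$K\leq\ell\leq\Phi^*(v)$, and Theorem~\ref{thm:main}(ii) gives
\[
\abs{u_i}\leq w_\ell+C_1\leq\Phi(\sigma_{\ell-1})\leq\Phi(v).
\]
The bounds \eqref{eq:upper} follow from parts (i) and (iii) of
Theorem~\ref{thm:main} with $P=0$. The scheme is causal and its nodes interact
only through broadcasts, so uniqueness of solutions gives (P1) and (P2).

While $z_0$ is constant, so is $z_0-\hat z_0$, and $\abs{z_0-r_0}$ decreases
whenever it exceeds $c_0$. Neither trigger can then fire, so the protocol is
quiescent.

\emph{Cost of distance:} Suppose that the leader is at rest at time $t$. Compare
the extension that stays at rest with one that advances by $3E_i$ at speed at
most $1$ and comes to rest at a time $t'$. If both were silent on $(t,t')$, then
by (P2) a single value $z_i(t')$ would lie within $E_i$ of two points $3E_i$
apart. Keep an extension that broadcasts, and repeat from $t'$. Doing this
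$\lfloor V/(3E_i)\rfloor$ times proves the first assertion of (ii).

\emph{Comparison of iteration counts:} For $\kappa>1$, we claim that
\begin{equation}
\liminf_{v\to\infty}\frac{(\kappa\Phi)^*(v)}{\Phi^*(v)}\geq
\Bigl(1+\frac{\ln\kappa}{\ln\lambda}\Bigr)^{-1},
\label{eq:compare}
\end{equation}
where the right side is $1$ if $\lambda=\infty$. By \eqref{eq:super},
$\Phi(\kappa^jx)\geq\kappa^{j-1}(\kappa\Phi)(x)$ for $j,x\geq1$. Applying this
$k$ times yields $\Phi^k(\kappa^k)\geq(\kappa\Phi)^k(1)$.

Fix $\Lambda\in(1,\lambda)$. Then $\Phi^j(1)\geq\Lambda^j$ for all large $j$.
For large $v$, put $k:=(\kappa\Phi)^*(v)$ and
$j:=\lceil k\ln\kappa/\ln\Lambda\rceil$. We obtain
\[
\Phi^{k+j}(1)\geq\Phi^k(\kappa^k)\geq(\kappa\Phi)^k(1)\geq v .
\]
So $\Phi^*(v)\leq k+j$. Letting $v\to\infty$ and then $\Lambda\to\lambda$ proves
\eqref{eq:compare}.

\emph{Cost of speed:} Let $\kappa\geq5$, $\theta:=1/d+3/(\kappa-2)$ and
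$k_*:=(\kappa\Phi)^*(v_*)$. For large $v$, apply Lemma~\ref{lem:adversary}(a)
with
\[
n:=\bigl\lfloor\bigl((\kappa\Phi)^*(v)-k_*-1\bigr)/\theta\bigr\rfloor .
\]
Then $J+k_*<(\kappa\Phi)^*(v)$, so the leader constructed there has speed at
most $(\kappa\Phi)^{J+k_*}(1)<v$. Hence $M_{\mathcal C}(V,v)\geq n$, and by
\eqref{eq:compare},
\[
\liminf_{v\to\infty}\frac{M_{\mathcal C}(V,v)}{\Phi^*(v)}\geq
\frac{1}{\theta\,(1+\ln\kappa/\ln\lambda)} .
\]
For $\kappa=5$, the denominator is at most $2\log_210<7$. For $\lambda=\infty$,
it tends to $1/d$ as $\kappa\to\infty$. This proves \eqref{eq:lower}.

Finally, let the protocol be quiescent, take $\kappa:=V/(V-4E_i)$, and define
$k_*$ as above for this $\kappa$. Lemma~\ref{lem:adversary}(b) with
$n:=(\kappa\Phi)^*(v)-k_*-1$ gives $M_0(V,v)\geq n$. Now \eqref{eq:compare} and
$\lambda\geq2$ yield \eqref{eq:quiet}.\qed

\begin{rem}
Fix a leader-rooted graph and $V\geq5\min_iE_i$. For the busiest node,
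Theorem~\ref{thm:tradeoff} gives the following optimal worst-case counts as
$v\to\infty$, where $p>1$ and $\ln^*$ is the iterated logarithm.
\begin{center}
\begin{tabular}{ll}
\hline
Effort $\Phi(v)$ & Broadcasts\\
\hline
$\lambda v$, $\lambda\geq2$ & $\Theta(\ln v/\ln\lambda)$\\
$2v^p$ & $(1+o(1))\ln\ln v/\ln p$\\
$\exp(v)$ & $(1+o(1))\ln^*v$\\
\hline
\end{tabular}
\end{center}
In the first row, \eqref{eq:quiet} shows that the optimal leading constant among
quiescent protocols tends to $1$ as $V\to\infty$.
\end{rem}

\begin{rem}
For superlinear budgets, the protocol is also asymptotically optimal at every
relay whose removal separates a follower $i$ from the leader, provided
$V\geq5E_i$. On a directed chain of $N$ followers, the last node need not
transmit and the other nodes form an $N$-cut. The optimal network total is then
$(N+o(1))\Phi^*(v)$ for each fixed $V\geq5E_N$.
\end{rem}

\section{Illustrative Example}
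\label{sec:example}

We evaluate the bounds of Theorem~\ref{thm:main} on the network used by
\citet{Gkesoulis2026}. The numbers below are guarantees computed from the
theorem, not simulation results. There are six single integrators, with unit
weights on the edges $0\to1$, $0\to2$, $1\to3$, $1\to4$, $2\to5$ and $2\to6$.
The initial states are $z_0(0)=0$ and $z(0)=\col(2,-1,1.5,-2,0.8,-1.5)$.

Take $\rho_i(t)=(\rho_i^0-0.1)\exp(-0.6t)+0.1$ with
$\rho^0=\col(2.5,1.5,1,4.5,2.3,1)$. Let $c_q=0.05$, $\gamma_q=0.08$, $k_{i,1}=1$
and $w_\ell=2^\ell$. Then \eqref{eq:design} holds, and
\begin{align*}
E&=\col(2.5,1.5,3.5,7,3.8,2.5),\\
W^{-1}\abs{e(0)}&=\col(2,1,2.5,6,2.8,1.5).
\end{align*}
The maximum in \eqref{eq:C0} is attained at follower $4$ and gives $C_0<1380$.
Hence $K\leq20$ whenever $v\leq3.8\times10^5$.

Let $z_0(t)=\sin(\omega t)$. On $[0,15/\omega]$ its total variation is below
$9.35$, so the leader sends at most $186$ updates. By \eqref{eq:count}, the
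seven nodes together send at most $1618$ updates in this interval. For every
$0<\omega\leq3.8\times10^5$, they raise at most $140$ alarms over the infinite
horizon. The envelopes hold for every $\omega>0$ without retuning, which no
fixed-threshold trigger can guarantee for all admissible leaders. The constant
$C_0$ is a worst-case estimate, and the resulting input bound is very
conservative for slow leaders.

\section{Conclusion}
\label{sec:conclusion}

With a leader of unknown speed, fixed-threshold broadcasting cannot prescribe
performance. Over delay-free links, finitely many additional alarms restore the
exact envelopes for uncertain strict-feedback followers on any leader-rooted
graph. For single integrators, the number of broadcasts that the leader's speed
forces is governed by the iteration count of the effort budget. Three
quantitative questions remain open: the exact leading constant for linear
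budgets among non-quiescent protocols, the best coefficient of the distance
term, and the optimal network total on general graphs.

\end{document}
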